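# Fraley's lower bound in a phase I – phase II potential reduction algorithm with noisy directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Todd's combined phase I – phase II algorithm takes its lower bounds from a two-variable linear program (Fraley's bound) rather than from Anstreicher's Euclidean norm test, yet the two updates carry the same convergence guarantee. We separate them by asking how much random error in the search direction each can withstand.

We consider problems with $n$ variables, a nonnegative phase-I cost vector and a finite initial lower bound. From a randomly perturbed start we take short projected gradient steps on Freund's balanced potential function, with step size $h$ of order $n^{-8}$, for example. Each step is disturbed by smooth, bounded, isotropic noise of variance $2h/\alpha$ in the scaled space, where $\alpha\ge2$.

With Fraley's bound, a value of $\alpha$ of order $\ln n$ suffices: with high probability, infeasibility and gap obey a linear convergence estimate of the same form as without noise. With a norm test, there are problems on which the algorithm stalls for exponentially many iterations unless $\alpha$ is at least of order $n$. Both orders are sharp.

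## 1. Introduction

A primal potential reduction algorithm keeps no dual iterate. It must extract its lower bounds from the projections computed at the current primal point, and there are two established ways to do so. One waits until a projected gradient has Euclidean norm at most one (Ye [17], Freund [6], Anstreicher [1]). The other optimizes over a small family of dual estimates (Todd and Burrell [15], Fraley [5], Gonzaga [8]).

Todd [14] introduced Fraley's bound into Anstreicher's combined phase I – phase II method. He showed that it is the better bound at any given iterate, and hoped that it would be much more effective. Experiments with projective methods point in the same direction (Todd and Wang [16]). However, the convergence proof in [14] uses Fraley's bound only where a norm test would also have succeeded. The sufficient conditions in recent work on dual certificates (Davis and Papp [3], Lee, Papp and Varga [11]) are Euclidean as well. We know of no result showing that an algorithm converges with one update and stalls with the other.

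This paper gives such a result for directions contaminated by noise. Suppose each scaled step is $h$ times the negative projected gradient, plus an isotropic error of variance $2h/\alpha$. For definiteness let $n$ be large, $h=(n+1)^{-8}$ and $2\le\alpha\le n^{3/2}$. Under the assumptions of section 2 we prove the following.

| Update | Convergence estimate holds if | Stalls on some problem if |
|---|---|---|
| Fraley's bound | $\alpha\ge160\ln(n+1)$ | $\alpha\le\kappa\ln n$ |
| Norm test | $\alpha\ge104(n+1)$ (one such rule, feasible problems) | $\alpha\le\kappa n$ (every such rule) |

Here $\kappa>0$ depends only on the noise distribution. Thus Fraley's bound tolerates a variance larger by a factor of order $n/\ln n$.

The main result is the upper left entry, and two obvious arguments for it fail. First, the noise raises the potential function by about $hd/\alpha$ per step, where $d$ is the dimension, while the guaranteed decrease is only of order $h$. Second, componentwise closeness to a center is not enough: relative perturbations of order $n^{-1/4}$ can destroy Fraley's bound (section 6).

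We therefore follow the distribution of the iterate. The noisy step nearly preserves a measure that contains the determinant of the barrier Hessian. For that measure we prove a Hardy inequality on the set where the bound cannot be improved. It plays the part that Theorem 4.1 plays in [14].

Earlier treatments of error differ from ours. The inexact potential reduction method of Schork and Gondzio [13] controls errors in norm. The stochastic central path method of Cohen, Lee and Song [2] allows random errors that are small in each component, and we borrow its use of hyperbolic cosines. Both methods maintain a dual iterate. Kannan and Narayanan [9] optimize by a random walk in the scaled space, without generating dual bounds.

Section 2 sets up the model and section 3 treats lower bounds. Section 4 proves the Hardy inequality, from which section 5 derives convergence. Section 6 gives the examples.

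The algorithm analyzed is a relative of Todd's, not his algorithm itself. It uses Freund's single potential function [7] for the two phases, it needs a finite initial bound, and it rounds Fraley's bound down. Its steps are very short, and we have not tried to optimize their size. Our claims concern tolerance of noise and do not improve the complexity of linear programming.

## 2. Potential function, scaling and noise

As in [14], the problem is

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ \xi^Tx=0,\ x\ge0\},$$

with optimal value $v(P)$. Here $A$ is $m\times n$ of rank $m$, $n\ge2$, and $d:=n-m\ge1$. The vector of ones $e$ lies in $F_+:=\{x>0:Ax=b\}$.

We assume that $\xi\ge0$ and $\xi\ne0$, as when $\xi^Tx$ is an artificial variable, and that a finite bound $\underline z\le v(P)$ is known. Multiplying $\xi$ and $(c,\underline z)$ by positive constants, we arrange that

$$\xi^Te=3,\qquad (c^Te-\underline z)_++\|c\|\le1. \tag{1}$$

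Following Freund [7], we keep the gap $c^Tx-z$ below the infeasibility $\xi^Tx$ by means of a slack variable. Let $N:=n+1$. The state is a point $w=(x,w_N)$ of $\Omega:=F_+\times(0,\infty)$, and its working bound is

$$z(w):=w_N+c^Tx-\xi^Tx .$$

A *slice* is a nonempty level set of $z(\cdot)$ in $\Omega$. It has dimension $d$ and is parallel to the null space of

$$\tilde A:=\begin{pmatrix}A&0\\(c-\xi)^T&1\end{pmatrix}.$$

Extend $\xi$ by a zero component, put $q:=2N$, and define

$$\phi(w):=q\ln\xi^Tw-\sum_{j=1}^N\ln w_j .$$

Let $W:=\operatorname{diag}(w)$, and let $P=P(w)$ be the orthogonal projection onto the null space of $\tilde AW$. The scaled search direction is

$$t=t(w):=-PW\nabla\phi(w)=P\Big(e-\frac{q}{\xi^Tw}W\xi\Big). \tag{2}$$

Since $\xi\ge0$, we have $\|t\|\le3N$. The noisy step is

$$T_\zeta(w):=w+W(ht+\varepsilon P\zeta),\qquad \varepsilon:=\sqrt{2h/\alpha}. \tag{3}$$

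The components of $\zeta$ are drawn independently at each step from a fixed density $\chi$. We assume that $\chi$ is even, continuously differentiable and compactly supported, with variance one and finite Fisher information $I_0:=\int(\chi')^2/\chi$. A suitably scaled arch of $\cos^2$ is an example.

Throughout, $C$ denotes constants depending only on $\chi$, and we assume

$$\alpha\ge2,\qquad \alpha h\le\gamma N^{-6}, \tag{4}$$

where $\gamma\le2^{-6}$ is a sufficiently small constant, also depending only on $\chi$. In particular $\|ht+\varepsilon P\zeta\|\le1/100$, so $T_\zeta$ maps each slice into itself.

A positive diagonal change of variables alters $\phi$ by a constant, preserves $\xi\ge0$, leaves $P$ and $t$ unchanged, and commutes with (3). In local estimates we may therefore take $w=e$.

## 3. Lower bounds

For $x\in F_+$ let $X:=\operatorname{diag}(x)$, and let $c_p,\xi_p,e_p$ be the projections of $Xc,X\xi,e$ onto the null space of $AX$. Fraley's bound $z_F(x)\in[-\infty,\infty]$, as derived in [14, section 3], is the value of

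$$\text{(FD)}\qquad \max_{\lambda,\mu}\ \{c^Tx-\lambda\xi^Tx-e^T\bar s:\ \ \bar s=c_p-\lambda\xi_p+\mu(e-e_p)\ge0\}.$$

Write $\bar s=Xs$, and split the equation into its components in the null space of $AX$ and orthogonal to it. It becomes

$$c-\lambda\xi-s\in\operatorname{range}(A^T),\qquad AX^2s=\mu b. \tag{5}$$

Thus $s$ is a dual slack and $z_F(x)\le v(P)$. If (FD) is unbounded, then (P) is infeasible.

**Lemma 3.1.** If $w\in\Omega$ and $\|t(w)\|_\infty\le1/2$, then $z_F(x)\ge z(w)+w_N$.

**Proof.** Let $r:=e-t$, $(\tilde s,s_N):=W^{-1}r>0$ and $\Delta:=\xi^Tx$. By (2), $W^{-1}r-(q/\Delta)\xi$ lies in the range of $\tilde A^T$. Its last component identifies the last multiplier as $s_N$, so

$$\tilde s=(q/\Delta)\xi+s_N(c-\xi)+A^Ty$$

for some $y$. Also $\tilde AWt=0$ gives $AX^2\tilde s=b$. Hence (5) holds with $s=\tilde s/s_N$, $\lambda=1-q/(\Delta s_N)$ and $\mu=1/s_N$. The objective value is

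$$c^Tx-\Delta+\frac{q-e^Tr+r_N}{s_N}=z(w)+\frac{q-e^Tr}{s_N}.$$

Now $q-e^Tr\ge N/2$, $1/s_N\ge2w_N/3$ and $N\ge3$. ∎

Our update doubles the slack as often as (FD) justifies. If $z_F(x)<\infty$, it replaces

$$w_N\ \text{ by }\ 2^iw_N,\qquad i:=\max\big\{i\ge0:\ z(x,2^iw_N)\le\max\{z(w),z_F(x)\}\big\}, \tag{6}$$

where $i$ ranges over the integers. Afterwards $z_F(x)<z(w)+w_N$. By Lemma 3.1 the updated point lies in

$$B:=\{w\in\Omega:\ \|t(w)\|_\infty>1/2\}.$$

By a *norm test* we mean any rule that changes the bound only when

$$\operatorname{dist}\big(e_p,\ \operatorname{span}\{c_p,\xi_p\}\big)\le1. \tag{7}$$

Anstreicher's rule is one. Indeed, suppose the component $v$ of $e_p$ orthogonal to $c_p$ and $\xi_p$ has norm greater than one. Then $v/\|v\|^2$ is feasible in his subproblem (ASP), as stated in [14, section 4], and has norm less than one, so his bound is left unchanged.

The rule "double $w_N$ as long as $\|t\|\le1/2$" is another. The proof of Lemma 3.1 shows that the first $n$ components of $t$ form a vector in $e_p+\operatorname{span}\{c_p,\xi_p\}$.

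## 4. Search direction

Let the columns of $Z$ be an orthonormal basis of the null space of $\tilde A$. On a slice we use coordinates $p$, with $w=\hat w+Zp$. Define

$$H:=Z^TW^{-2}Z,\qquad M:=e^{-\alpha\phi}\det H .$$

Let $\nu$ be the measure with density $M$, on a slice or on $\Omega$ according to context. It need not be finite. Rescaling the variables multiplies it by a constant.

Note that $P=W^{-1}ZH^{-1}Z^TW^{-1}$. Let $D_jf$ be the derivative of $f$ along the $j$th column of $WP$, and let $Df:=(D_jf)_{j\le N}$. Then $D\phi=-t$.

**Lemma 4.1.** For smooth $f$ with compact support in a slice,

$$\int D_jf\,d\nu=\int(P_{jj}-\alpha t_j)f\,d\nu, \tag{8}$$

$$\int\mathcal Lf\,d\nu=0,\qquad\text{where }\ \mathcal Lf:=\operatorname{tr}(H^{-1}\nabla_p^2f)-\alpha\nabla_p\phi^TH^{-1}\nabla_pf . \tag{9}$$

**Proof.** The matrix $H$ is the Hessian of $-\sum\ln w_j$ with respect to $p$. By Piola's identity [4, section 8.1], the cofactor matrix of the Jacobian of a smooth map has divergence-free rows. We apply this to the symmetric matrix $(\det H)H^{-1}$.

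First, $M\mathcal Lf=\operatorname{div}(MH^{-1}\nabla_pf)$, which gives (9). Second, $w_jD_j$ is differentiation along the $j$th column of $H^{-1}Z^T$. Hence $\int w_j(D_jF)\det H\,dp=0$ for compactly supported $F$. Take $F=fe^{-\alpha\phi}/w_j$ and use $D_jw_j=w_jP_{jj}$ to get (8). ∎

Operators like $\mathcal L$ are familiar in optimal transport; see Kolesnikov [10].

**Lemma 4.2.** Let $g:=qPW\xi/\xi^Tw$. The matrix with columns $D_jt$ is $J+gg^T/q$, where $\|J\|\le1+\|t\|_\infty$.

**Proof.** Let $v=Pv$ and $V:=\operatorname{diag}(v)$. Differentiate $Wt=-ZH^{-1}\nabla_p\phi$ along $Wv$. The variation of $\nabla_p\phi=Z^T(q\xi/\xi^Tw-W^{-1}e)$ contributes $W(gg^Tv/q-v)$. The variation of $H$ is $-2Z^TW^{-2}VZ$, and it contributes $2WPVt$. Allowing for the variation of $W$, the derivative of $t$ is

$$-v+(2P-I)Vt+gg^Tv/q .$$

Thus $J=\big(-I+(2P-I)\operatorname{diag}(t)\big)P$, and $2P-I$ is orthogonal. ∎

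We now come to the central estimate. Deriving a Hardy inequality from a vector field of large divergence is a classical device (see Mitidieri [12]). Our field concentrates on the largest components of $t$. It decreases $\phi$ at a constant rate on $B$, while contracting volume at a rate that is only logarithmic in $N$.

**Theorem 4.1.** If $\alpha\ge104\ln(2N)$, then for every smooth $f$ with compact support in a slice,

$$\int\|Df\|^2d\nu\ \ge\ \frac{\alpha^2}{64}\Big(\int_Bf^2d\nu-3\int_{B^c}f^2d\nu\Big). \tag{10}$$

**Proof.** Let $L:=8\ln(2N)$ and

$$G(t):=\frac1L\ln\sum_j2\cosh(Lt_j),\qquad \psi:=\nabla G(t).$$

The function $G$ is convex, and $\|\psi\|_1\le1$ and $\operatorname{tr}\nabla^2G\le L$. By convexity,

$$\psi^Tt\ge G(t)-G(0)\ge\|t\|_\infty-\tfrac18 .$$

Since $\nabla^2G$ is positive semidefinite, Lemma 4.2 gives

$$\sum_jD_j\psi_j=\operatorname{tr}(\nabla^2G\,J)+g^T\nabla^2G\,g/q\ \ge\ -L(1+\|t\|_\infty).$$

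Therefore

$$\Theta:=\sum_j\big(D_j\psi_j+(\alpha t_j-P_{jj})\psi_j\big)\ \ge\ \alpha\big(\|t\|_\infty-\tfrac18\big)-1-L(1+\|t\|_\infty).$$

The right side increases with $\|t\|_\infty$, and $1+3L/2\le13\ln(2N)\le\alpha/8$. Hence $\Theta\ge\alpha/4$ on $B$, and $\Theta\ge-\alpha/4$ everywhere.

Apply (8) to $f^2\psi_j$ and sum over $j$. This yields $2\int f\psi^TDf\,d\nu=-\int\Theta f^2d\nu$. Since $\|\psi\|\le1$,

$$0\le\int\Big\|Df+\frac\alpha8f\psi\Big\|^2d\nu\le\int\|Df\|^2d\nu-\int\Big(\frac{\alpha\Theta}8-\frac{\alpha^2}{64}\Big)f^2d\nu ,$$

and (10) follows. ∎

## 5. Convergence

Choose $w^0$ uniformly from the ball of radius $1/4$ about $e$ in the affine hull of $\Omega$. By (1),

$$z(w^0)\le\tfrac54+c^Te+\tfrac14\|c\|-\tfrac94\le\underline z .$$

Given $w^k=(x^k,w^k_N)$, with $z_k:=z(w^k)$, an iteration consists of three steps.

1) Solve (FD) at $x^k$. If it is unbounded, stop and report that (P) is infeasible.
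2) Apply (6) to $w^k$, obtaining $\hat w$.
3) Draw $\zeta$ and set $w^{k+1}:=T_\zeta(\hat w)$.

Write $Kf(w):=\mathbb E f(T_\zeta(w))$. The next lemma says that step 3 nearly preserves $\nu$ and that it smooths.

**Lemma 5.1.** On each slice,

$$\int Kf\,d\nu\le(1+C\alpha^2h^2N^6)\int f\,d\nu\qquad\text{for measurable } f\ge0, \tag{11}$$

$$K(f^2)-(Kf)^2\ge\frac h{\alpha I_0}\|DKf\|^2\qquad\text{for smooth } f. \tag{12}$$

The constant $C$ does not depend on $\gamma$.

**Proof.** Fix a point of the slice, scale it to $e$, and write $w=e+Zp$, with $Z$ orthonormal for the scaled data. Then

$$T_\zeta(p)=p+\varepsilon S(p)\zeta+\varepsilon^2a(p),\qquad S:=H^{-1}Z^TW^{-1},\quad a:=-\tfrac\alpha2H^{-1}\nabla_p\phi .$$

On the complex ball $\|p\|\le1/10$ we have $|w_j-1|\le1/10$, $|\xi^Tw/\xi^Te-1|\le1/10$ and $\|H-I\|\le1/4$. So $S$, $a$ and $\ln M$ are holomorphic there, with

$$\|S\|\le2,\qquad\|a\|\le2\alpha N,\qquad|\ln M(p)-\ln M(0)|\le C\alpha N\|p\| . \tag{13}$$

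To prove (11), hold $\alpha$ fixed and let $\varepsilon$ be a complex variable with $|\varepsilon|\le\varepsilon_0:=\gamma_1/(\alpha N^{3/2})$, where $\gamma_1$ is a small constant. Since $\|\zeta\|\le C\sqrt N$, the bounds (13) and Cauchy's estimate give

$$\|T_\zeta(p)-p\|+\|T_\zeta'(p)-I\|\le C\gamma_1/(\alpha N)\qquad\text{for }\|p\|\le1/20 .$$

By the contraction principle, $T_\zeta(p)=0$ has a unique solution in this ball. The solution is holomorphic in $\varepsilon$, is real for real $\varepsilon$, and has norm at most $C\gamma_1/(\alpha N)$. At this solution put

$$\omega(\varepsilon,\zeta):=\frac{M(p)}{M(0)\det T_\zeta'(p)} .$$

For $\gamma_1$ small, $\omega$ is holomorphic in $\varepsilon$ and $|\omega|\le2$. Since $\omega(-\varepsilon,\zeta)=\omega(\varepsilon,-\zeta)$, its mean is even in $\varepsilon$. Thus there is a coefficient $\omega_2$ such that

$$|\mathbb E\,\omega-1-\omega_2\varepsilon^2|\le C|\varepsilon/\varepsilon_0|^4\qquad\text{for }|\varepsilon|\le\varepsilon_0/2. \tag{14}$$

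By (4), the actual value of $\varepsilon$ is at most $\varepsilon_0/2$. For this and all smaller positive values, steps have scaled length at most $1/100$, so every real preimage of $e$ lies in the ball $\|p\|\le1/20$. The point fixed at the outset was arbitrary. Hence $T_\zeta$ is a diffeomorphism of the slice, and

$$\int Kf\,d\nu=\int f\,\mathbb E\,\omega\,d\nu,$$

where $\omega$ and $\omega_2$ are now regarded as continuous functions of that point.

For smooth compactly supported $f$, Taylor's formula and $SS^T=H^{-1}$ give $Kf=f+\frac12\varepsilon^2\mathcal Lf+O(\varepsilon^3)$ as $\varepsilon\to0$. The error is uniform and is supported in a fixed compact set. By (9), $\int f\omega_2\,d\nu=0$ for all such $f$, so $\omega_2\equiv0$. Since $(\varepsilon/\varepsilon_0)^4=4\alpha^2h^2N^6/\gamma_1^4$, (14) proves (11).

For (12), note that $\|Df\|=\|\nabla_pf\|$ and $S=Z^T$ at $p=0$. Let $v$ be a unit vector. By (4), (13) and Cauchy's estimate, $T_\zeta'(0)v=v+Q(\zeta)$, where $Q$ is affine, its linear part has norm at most $C\varepsilon$, and $\|Q(\zeta)\|\le C\varepsilon\sqrt N$.

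Put $F(\zeta):=f(T_\zeta(0))$ and $\sigma_j:=\chi'(\zeta_j)/\chi(\zeta_j)$. The $\sigma_j$ are independent, with mean zero and variance $I_0$. Integrating by parts in $\zeta$, as in the Cramér–Rao inequality, we get

$$v^T\nabla_pKf(0)=\varepsilon^{-1}\mathbb E\big[\nabla F^TZ(v+Q)\big]=-\varepsilon^{-1}\mathbb E\big[(F-\mathbb EF)\,Y\big],$$

where $Y:=\sigma^TZ(v+Q)+\operatorname{div}(ZQ)$. Now

$$(\mathbb EY^2)^{1/2}\le\sqrt{I_0}+C\varepsilon N\le\sqrt{2I_0}.$$

The Cauchy–Schwarz inequality and $\varepsilon^2=2h/\alpha$ give (12). ∎

The following is the counterpart under noise of [14, Theorem 5.1].

**Theorem 5.1.** Let the assumptions of section 2 hold, including (1) and (4), and suppose $\alpha\ge20\ln(1/h)$. Put $\beta:=1/(600I_0)$. Then:

a) every iterate satisfies $x^k\in F_+$, $z_k\le v(P)$ and $c^Tx^k-z_k<\xi^Tx^k$;

b) for each $k$, with probability at least $1-\exp(-\beta\alpha hk)$, either infeasibility has been demonstrated or

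$$\xi^Tx^k\le5\exp(-\beta hk/q)\,(1+e^Tw^k/N)^{3/4};$$

c) if (P) is feasible and $F_+$ is bounded, then $e^Tw^k$ is uniformly bounded, and almost surely $\xi^Tx^k$ and $(c^Tx^k-z_k)_+$ are $O(\exp(-\beta hk/q))$.

For $h=N^{-8}$ the hypothesis reads $\alpha\ge160\ln N$. Up to the constant $\beta$, the rate is the one that the usual analysis guarantees for noiseless steps with the same $h$.

**Proof.** Part (a) follows from (6), the choice of $w^0$, and $w_N>0$.

For (b), norms of functions are taken in $L^2(\nu)$. By (4), $1/h\ge(2N)^6$, so Theorem 4.1 applies. Let $f$ be smooth with compact support in a slice. Then $Kf$ has the same properties, and Lemma 5.1 gives

$$\|Kf\|^2+\frac h{\alpha I_0}\int\|DKf\|^2d\nu\le(1+C\gamma\alpha h)\|f\|^2 .$$

By (10), the left side is at least $(1+\alpha h/(64I_0))\,\|1_BKf\|^2$, because the coefficient $1-3\alpha h/(64I_0)$ on $B^c$ is nonnegative. For $\gamma$ small we obtain

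$$\|1_BKf\|^2\le\exp(-6\beta\alpha h)\|f\|^2. \tag{15}$$

By (11) and Jensen's inequality, $K$ is bounded on $L^2(\nu)$. So (15) extends to all square-integrable $f$ on a slice, and then to $\Omega$ by Fubini's theorem.

Next consider steps 1 and 2. Let $Uf(w):=f(\hat w)$, with $Uf(w):=0$ where (FD) is unbounded. By the Cauchy–Binet formula, $\det H$ is a fixed convex combination of products of $d$ distinct factors $w_j^{-2}$. Hence $w_N^2\det H$ is nondecreasing in $w_N$, and

$$M(x,w_N)\le2^{-i(\alpha-2)}M(x,2^iw_N).$$

Splitting $\Omega$ according to the value of $i$ and changing variables, we find

$$\|Uf\|^2\le\sum_{i\ge0}2^{-i(\alpha-1)}\|f\|^2\le(1+2^{2-\alpha})\|f\|^2 .$$

Here $2^{2-\alpha}\le4h^2\le3\beta\alpha h$. Moreover $Uf=U(1_Bf)$, since $\hat w\in B$. With (15), this shows that

$$\|UKf\|^2\le\exp(-3\beta\alpha h)\|f\|^2 .$$

Let $R(w):=1+e^Tw/N$ and $\theta:=5\exp(-\beta hk/q)$, and let $E:=\{w\in\Omega:\xi^Tw>\theta R^{3/4}\}$. Let $f_0$ be the density of $w^0$ with respect to $\nu$. The probability that $w^k$ is generated and lies in $E$ is

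$$\int f_0\,(UK)^k1_E\,d\nu\le\exp(-\tfrac32\beta\alpha hk)\,\|f_0\|\,\nu(E)^{1/2}. \tag{16}$$

It remains to bound the last two factors. The starting ball has volume at least $(2\sqrt N)^{-N}$. On it $3/4\le w_j\le5/4$, so

$$M\ge(15/4)^{-2\alpha N}(3/4)^{\alpha N}(4/5)^{2N}.$$

Thus $\|f_0\|^2\le(4\sqrt N)^N(75/4)^{\alpha N}$.

Since $\det H\le\prod_j\min\{1,w_j\}^{-2}$, we have everywhere

$$M\le(\xi^Tw)^{-\alpha q}\prod_j(1+w_j)^\alpha\le(\xi^Tw)^{-\alpha q}R^{\alpha N}.$$

On $E$ this is at most $\theta^{-\alpha q}R^{-\alpha N/2}\le\theta^{-\alpha q}R^{-2N}$. For $r\ge1$ the set $\{R\le r\}$ has volume at most $(2Nr)^N$, so $\int_\Omega R^{-2N}dw\le2(2N)^N$. Altogether,

$$\|f_0\|^2\nu(E)\le2(8N^{3/2})^N(3/4)^{\alpha N}e^{\beta\alpha hk}\le e^{\beta\alpha hk},$$

and (16) gives (b).

In case (c) the algorithm never stops, and $w_N^k\le v(P)+(\xi-c)^Tx^k$ is bounded. The conclusion follows from (a), (b) and the Borel–Cantelli lemma. ∎

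The same argument covers a norm test when the noise is much weaker.

**Proposition 5.1.** Suppose in addition that (P) is feasible and $\alpha\ge104N$. Then Theorem 5.1 remains true if steps 1 and 2 are replaced by doubling $w_N$ as long as $\|t\|\le1/2$.

**Proof.** By Lemma 3.1 each doubling gives a valid bound, so the doubling terminates. Redefine $B$ as $\{\|t\|>1/2\}$. In the proof of Theorem 4.1 take $G(t):=(\|t\|^2+1/64)^{1/2}$. Then $\|\psi\|\le1$, $\|\psi\|_1\le N$ and $\operatorname{tr}\nabla^2G\le8N$. Hence

$$\Theta\ge\alpha(\|t\|-\tfrac18)-N-8N(1+\|t\|),$$

which again is at least $\alpha/4$ on $B$ and at least $-\alpha/4$ everywhere. The rest is unchanged. ∎

## 6. Stalling of the lower bound

One family of problems shows that neither order of $\alpha$ can be reduced. Start from

$$\min\{x_1/3:\ x_1+x_2=2,\ x_3+x_4=2,\ 3x_3=0,\ x\ge0\}, \tag{17}$$

with $\xi^Tx=3x_3$ and $\underline z=-1/3$. Adjoin $\ell$ separate blocks of six variables, on which $c$ and $\xi$ vanish. In each block, five equations force the variables to have the form

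$$(u,\ 1-u,\ 2-u,\ 2-u,\ 2-u,\ 2-u).$$

Scale the block variables so that $u=0.9$ corresponds to $e$. Call the resulting problem $(P_\ell)$. It has $n=6\ell+4$ and satisfies (1), its optimal value is zero, and $F_+$ is bounded.

As long as the bound has not been updated, $\xi^Tx^k>c^Tx^k-z_k\ge1/3$. So neither phase can converge without an update.

**Theorem 6.1.** There is $\kappa>0$, depending only on $\chi$, such that the following hold on $(P_\ell)$ for all large $\ell$, all $\alpha$ and $h$ satisfying (4), and all $k$.

a) If $\alpha\le\kappa n$, then with probability at least $1-ke^{-\kappa n}$, condition (7) fails at each of the first $k$ iterates. In that event no norm test updates the bound.

b) If $\alpha\le\kappa\ln n$, then with probability at least $1-ke^{-\sqrt n/7}$, (FD) is infeasible at each of the first $k$ iterates.

**Proof.** Condition on $w^0$. Each block starts with $u\in[0.875,0.925]$. Since $P$ is block diagonal, the blocks evolve independently, whatever rule updates the bound. Let

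$$F(u):=-\ln u-\ln(1-u)-4\ln(2-u),\qquad\rho:=(F'')^{-1/2},\qquad\delta:=\rho F' .$$

Each block follows the recursion

$$u^+=u+\rho(u)(-h\delta(u)+\varepsilon\eta),$$

where $\eta$ is bounded and has conditional mean zero and variance one. Up to constant factors, $\rho(u)$ is $u(1-u)$ and $|\delta(u)|$ is $|u-\bar u|$, where $\bar u<1/2$ minimizes $F$. Since $h\le\varepsilon\le\sqrt h$, Taylor's formula gives

$$Kf=f+h\mathcal Af+O\big(h^2\rho^2|f''|+\varepsilon^3\rho^3\sup|f'''|\big),\qquad\mathcal Af:=-\rho\delta f'+\rho^2f''/\alpha, \tag{18}$$

with the supremum taken over the range of the step.

For (a), take $f:=1-e^{-y^2}$ with $y:=\sqrt\alpha\,(u-\bar u)$. Then

$$|\rho\delta f'|\le Cy^2e^{-y^2}\le Cf,\qquad f''/\alpha=(2-4y^2)e^{-y^2}\ge2-6f .$$

Also $\rho(u)^2\ge\rho(\bar u)^2/2-Cf$, because $f\ge(u-\bar u)^2/2$. Hence $\mathcal Af\ge\rho(\bar u)^2-Cf$. The error in (18) is $O(\alpha h^2+h^{3/2})$, so for large $\ell$,

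$$Kf\ge(1-Ch)f+h\rho(\bar u)^2/2 .$$

Initially $f$ is bounded away from zero. By induction, $\mathbb Ef(u^k)\ge\kappa_1$ for all $k$, where $\kappa_1>0$ is a constant. By Hoeffding's inequality, the sum over the blocks satisfies $\sum_if(u_i^k)\ge\kappa_1\ell/2$, except with probability at most $\exp(-\kappa_1^2\ell/2)$.

On block $i$, the vectors $c_p$ and $\xi_p$ vanish and $e_p$ has norm $|\delta(u_i)|$. Outside the exceptional event, the squared distance in (7) is therefore at least

$$\sum_i\delta(u_i^k)^2\ge\frac1{C\alpha}\sum_if(u_i^k)\ge\frac{\kappa_1\ell}{2C\alpha}.$$

This exceeds one if $\kappa$ is small. A union bound over the iterates proves (a).

For (b), suppose (5) has a solution with $s\ge0$. Then $s_1-s_2=1/3$ and $x_1^2s_1+x_2^2s_2=2\mu$, so $\mu>0$. On a block, in the unscaled variables, $X^2s/\mu$ has the form $(v,1-v,2-v,\dots,2-v)$ with $0\le v\le1$. The first condition of (5) then reads

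$$\frac v{u^2}=\frac{1-v}{(1-u)^2}+\frac{4(2-v)}{(2-u)^2}.$$

This forces $1/u^2\ge4/(2-u)^2$, that is, $u\le2/3$. Since $(1-n^{-1/2})^\ell\le e^{-\sqrt n/7}$, it suffices to show that each block has $u^k>2/3$ with probability at least $n^{-1/2}$, for every $k$.

First let $V:=u^{-1/2}+(1-u)^{-1/2}$. This function is convex, so $\mathcal AV$ is largest when $\alpha=2$. In that case $\mathcal AV/V\to-1/8$ at both endpoints. Thus $\mathcal AV\le C-V/10$, and (18) gives $KV\le(1-h/20)V+Ch$. Consequently $\mathbb EV(u^k)\le C$ for all $k$. By Markov's inequality, there is a constant $r\in(0,1/40]$ such that each $u^k$ lies in $[2r,1-2r]$ with probability at least $1/2$.

Now start the block at a point of this interval. Let $\pi(\tau)$ move from that point with constant speed at most 2, staying in the interval for $0\le\tau\le jh$, where $jh\le1$. Put

$$y:=(u-\pi(\tau))/r,\qquad\vartheta:=(1-y^2)_+,\qquad f(\tau,u):=\vartheta^4 .$$

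On the support of $f$, $\rho$ is bounded below. Hence, for a constant $\kappa_2>0$,

$$(\partial_\tau+\mathcal A)f\ge(\kappa_2/\alpha)y^2\vartheta^2-C\vartheta^3\ge-C\alpha f .$$

The last step uses $\vartheta^3\le\vartheta^4+|y|\vartheta^3$ and the arithmetic-geometric mean inequality.

The derivatives of $f$ up to third order are bounded, so the Taylor error per step is $O(h^{3/2})$. The initial value of $f$ is one. After $j$ steps, therefore,

$$\Pr\{|u-\pi(jh)|<r\}\ge\mathbb Ef\ge(1-C\alpha h)^j-C\sqrt h\ge2n^{-1/2},$$

provided $\kappa$ is small and $n$ is large.

For $k\le\lfloor1/h\rfloor$, apply this from $u^0$ with speed zero. For larger $k$, apply it to the last $\lfloor1/h\rfloor$ steps, with $\pi$ ending at $0.9$; these steps begin in $[2r,1-2r]$ with probability at least $1/2$. In both cases $\Pr\{u^k>2/3\}\ge n^{-1/2}$. ∎

Finally, we justify the remark in section 1 that componentwise closeness to a center does not explain Theorem 5.1. Adjoin to (17) a single zero-cost block. Its variables are $y_1,\dots,y_\ell$, then $\ell$ copies of $2-\Sigma$, and the two quantities $\ell^{-1/2}\pm(\Sigma-1)$, where $\Sigma:=\sum_iy_i$. The analytic center of the block is $y_i=1/\ell$.

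**Proposition 6.1.** Let $y_i=(1+\eta_i)/\ell$, where $|\eta_i|<1$ and $\sum_i\eta_i=0$. If $\bar\eta^2:=\ell^{-1}\sum_i\eta_i^2$ exceeds $7\ell^{-1/2}$, then (FD) is infeasible.

**Proof.** Suppose (FD) is feasible. As above, $\mu>0$, and $X^2s/\mu$ restricts to a nonnegative point of the block, with parameters $v_i$, say. Their sum $\Sigma'$ satisfies $|\Sigma'-1|\le\ell^{-1/2}$.

Since $\Sigma=1$, the first condition of (5) gives $v_i/y_i^2=\ell(4-3\Sigma')$. Multiplying by $y_i^2$ and summing, we get $\Sigma'=(1+\bar\eta^2)(4-3\Sigma')$. Hence

$$\Sigma'-1=\frac{\bar\eta^2}{4+3\bar\eta^2}>\ell^{-1/2},$$

a contradiction. ∎

Thus relative errors of $\pm3\ell^{-1/4}$, imposed directly on the center, can leave no bound at all. Theorem 5.1 applies to this same problem. Errors that accumulate through the steps of the algorithm are distributed in a way that Fraley's bound can absorb.

## References

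[1] K.M. Anstreicher, "A combined phase I – phase II scaled potential algorithm for linear programming," Mathematical Programming 52 (1991) 429-439.

[2] M.B. Cohen, Y.T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," Journal of the ACM 68 (2021), Article 3.

[3] M.M. Davis and D. Papp, "Dual certificates and efficient rational sum-of-squares decompositions for polynomial optimization over compact sets," SIAM Journal on Optimization 32 (2022); arXiv:2105.11369.

[4] L.C. Evans, Partial Differential Equations, American Mathematical Society, 1998.

[5] C. Fraley, "Linear updates for a single-phase projective method," Operations Research Letters 9 (1990) 169-174.

[6] R.M. Freund, "Polynomial-time algorithms for linear programming based only on primal scaling and projected gradients of a potential function," Mathematical Programming 51 (1991) 203-222.

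[7] R.M. Freund, "A potential reduction algorithm with user-specified phase I – phase II balance for solving a linear program from an infeasible warm start," SIAM Journal on Optimization 5 (1995) 247-268.

[8] C.C. Gonzaga, "On lower bound updates in primal potential reduction methods for linear programming," Mathematical Programming 52 (1991) 415-428.

[9] R. Kannan and H. Narayanan, "Random walks on polytopes and an affine interior point method for linear programming," Mathematics of Operations Research 37 (2012) 1-20.

[10] A.V. Kolesnikov, "Hessian metrics, CD(K,N)-spaces, and optimal transportation of log-concave measures," Discrete and Continuous Dynamical Systems 34 (2014) 1511-1532.

[11] J. Lee, D. Papp and A. Varga, "Dual certificates of primal cone membership," arXiv:2506.12256, 2025.

[12] E. Mitidieri, "A simple approach to Hardy inequalities," Mathematical Notes 67 (2000) 479-486.

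[13] L. Schork and J. Gondzio, "An inexact potential reduction method for linear programming," arXiv:1608.00020, 2016.

[14] M.J. Todd, "Combining phase I and phase II in a potential reduction algorithm for linear programming," Mathematical Programming 59 (1993) 133-150.

[15] M.J. Todd and B.P. Burrell, "An extension of Karmarkar's algorithm for linear programming using dual variables," Algorithmica 1 (1986) 409-424.

[16] M.J. Todd and Y. Wang, "On combined phase 1 – phase 2 projective methods for linear programming," Algorithmica 9 (1993) 64-83.

[17] Y. Ye, "An $O(n^3L)$ potential reduction algorithm for linear programming," Mathematical Programming 50 (1991) 239-258.
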